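# A Coulomb gas on the energy axis: large deviations of the fermion number in symmetric single-well traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ noninteracting spinless fermions in one dimension at zero temperature, with $\hbar=1/N$. The trap is even, continuous, and strictly increasing to infinity away from the origin, but otherwise arbitrary. We prove that the probability of finding $\kappa N$ fermions in $[-L,L]$ is $\exp[-2N^2\psi_L(\kappa)+o(N^2)]$. The rate function is the minimal energy of a two-component Coulomb gas living on the energy axis. For a full or an empty box we obtain it in closed form. For convex traps the optimal charge distribution has exactly two bands. If the trap approaches the Fermi energy with exponent $p$ at the edge of the cloud, the confinement transition has order $p+2$.

---

The number $N_L$ of trapped fermions in a box $[-L,L]$ is one of the simplest probes of quantum fluctuations. In a harmonic trap the ground-state positions are distributed as GUE eigenvalues. Marino, Majumdar, Schehr and Vivo [1] used this to compute the rate function of $N_L/N$ from a Coulomb gas. They found a phase transition at the mean, with a singularity $\delta^2/\ln(1/\delta)$, and distinct bulk, edge and tail regimes.

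That calculation needs the Vandermonde form of the wave function. It extends to general *matrix* potentials [2], but only a few special traps correspond to matrix models [3]. For general traps, existing work concerns typical fluctuations: edge universality, cumulants, central limit theorems and entropies [4–6]. Large deviations have been studied for the harmonic trap [1,7,8], for translation-invariant fermions [9], and at the Airy edge [10]. We know of no computation of the rate function for, say, a quartic trap.

Does the Coulomb gas survive when the random matrix is gone? In this Letter we show that it does, for every symmetric single well, if the charges are placed at energies instead of positions.

The closest precedent is the momentum-space gas of Pallister *et al.* [9], which relies on a Toeplitz determinant. We use instead the Cauchy form of overlaps under a rank-one perturbation, familiar from the orthogonality catastrophe [11]. Equilibrium problems with an upper constraint, and their solution by Abel transforms, go back to Lax and Levermore and to the theory of discrete orthogonal polynomials [12]. A version with charges of both signs appears in rational approximation [13]. The link between gap probabilities and inverse spectral theory is due to Dyson [14].

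Let the fermions fill the lowest $N$ levels of
$$H=-N^{-2}\partial_x^2+U(x).$$
**Throughout, $U$ is even and continuous, $U(0)=0$, and $U$ increases strictly to infinity on $[0,\infty)$.** Its inverse there is $X(E)$, and $L>0$ is fixed. The choice $U=x^2$ gives the normalization of [1] with $\beta=2$.

Put $\omega_a(E)=\pi^{-1}(E-a)^{-1/2}\mathbf 1_{E>a}$. The classical densities of states inside and outside the box are
$$\sigma_{\rm in}=\int_0^L\omega_{U(x)}\,dx,\qquad \sigma_{\rm out}=\int_L^\infty\omega_{U(x)}\,dx,\qquad \sigma=\sigma_{\rm in}+\sigma_{\rm out}.$$
Each has infinite mass and a locally $\frac12$-Hölder primitive. Define the Fermi energy $\mu$, the edge $x_F$, the typical fraction $\kappa^\star$ and the tunnelling action $A$ by
$$\int_0^\mu\sigma=1,\qquad x_F=X(\mu),\qquad \kappa^\star=\int_0^\mu\sigma_{\rm in},\qquad A(E)=\int_0^L\sqrt{(U(x)-E)_+}\,dx .$$

To overfill the box, one empties outer states below $\mu$ and fills inner states above $\mu$. To deplete it, one does the reverse. Accordingly, set
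$$(\sigma_+,\sigma_-)=\begin{cases}(\sigma_{\rm in}\mathbf 1_{E>\mu},\ \sigma_{\rm out}\mathbf 1_{E<\mu}),&\kappa\ge\kappa^\star,\\ (\sigma_{\rm out}\mathbf 1_{E>\mu},\ \sigma_{\rm in}\mathbf 1_{E<\mu}),&\kappa<\kappa^\star.\end{cases}$$
A pair of densities is *admissible* if $0\le\nu_\pm\le\sigma_\pm$ and $\int\nu_\pm=\delta:=|\kappa-\kappa^\star|$. The energy of $\nu=\nu_+-\nu_-$ is
$$\mathcal E(\nu)=-\iint\ln|t(E)-t(E')|\,\nu(E)\nu(E')\,dE\,dE',\qquad t(E)=\frac1{1+E}.$$
The variable $t$ only compactifies the axis. By neutrality, one may use $\ln|E-E'|$ whenever $\nu$ has a logarithmic moment.

We obtain four results.

**Theorem 1.** *If $0\le k_N\le N$ and $k_N/N\to\kappa$, then*
$$\lim_{N\to\infty}\frac{\ln\mathbb P(N_L=k_N)}{N^2}=-2\psi_L(\kappa),\qquad \psi_L(\kappa)=\min_{\rm admissible}\Big\{\frac14\mathcal E(\nu_+-\nu_-)+\int A\,\nu_-\Big\}.\tag{1}$$
*The minimizer is unique. The function $\psi_L$ is convex and continuous on $[0,1]$, and vanishes only at $\kappa^\star$.*

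Next, let $\ell(E)=X(E)$ for $E\le\mu$, and
$$\ell(E)=\frac2\pi\int_0^{x_F}\arcsin\sqrt{\frac{\mu-U(x)}{E-U(x)}}\,dx\qquad(E>\mu).\tag{2}$$

**Theorem 2.** *The rates for a full and an empty box are*
$$\psi_L(1)=\frac14\int_0^\infty(\ell-L)_+^2\,dE,\qquad \psi_L(0)=\frac14\int_0^\infty\big[(L-X+\ell)_+^2-(L-X)_+^2\big]\,dE.\tag{3}$$

For $U=x^2$ one has $\ell=\sqrt E-\sqrt{(E-2)_+}$. Then (3) returns the known values [7,8]: $\psi_L(0)=L^2/2$ and, for $L<\sqrt2$, $\psi_L(1)=\frac{L^2}4-\frac{L^4}{32}-\frac12\ln\frac L{\sqrt2}-\frac38$.

**Theorem 3.** *(i) Bulk. If $L<x_F$, and $U$ is $C^1$ near $x_F$ with $U'(x_F)>0$, then as $\delta\downarrow0$*
$$\psi_L(\kappa^\star\pm\delta)=\frac{\pi^2}{4}\,\frac{\delta^2}{\ln(1/\delta)+\ln\ln(1/\delta)+O(1)}.$$

*(ii) Tail. If $L>x_F$, then $\psi_L(1-\delta)\sim\delta\int_{x_F}^L\sqrt{U-\mu}\,dx$ as $\delta\downarrow0$.*

*(iii) Edge. If $\mu-U(x)\sim\alpha(x_F-x)^p$ as $x\uparrow x_F$, with $\alpha,p>0$, then as $L\uparrow x_F$*
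$$\psi_L(1)\sim\frac{\alpha\, b_p\,(x_F-L)^{p+2}}{2(p+1)(p+2)},\qquad b_p=\begin{cases}1,&p\le2,\\ 1+\cos^p(\pi/p),&p>2.\end{cases}$$

Thus the singularity found in [1], including its coefficient, is common to all these traps with a regular edge. So is the third-order transition known for the top eigenvalue [15], which is the case $p=1$.

For the last result put $s=\operatorname{sign}(\kappa-\kappa^\star)$ and, at the minimizer,
$$\rho=\sigma_{\rm in}-s\nu,\qquad G(z)=\int_0^\infty\frac{\rho(E)\,dE}{E-z}.$$

**Theorem 4.** *Suppose also that $U$ is convex, and let $0<\kappa<1$, $\kappa\ne\kappa^\star$. There are $0<e_0<e_1<e_2$, with $e_1\le\mu\le e_2$, such that*
$$G(z)=R(z)\int_\Sigma\frac{\sigma(E)\,dE}{R(E)(E-z)},\qquad R(z)=\sqrt{(e_0-z)(e_1-z)(e_2-z)}.\tag{4}$$
*Here $R$ is positive for $z<e_0$ and is cut along the two bands $[e_0,e_1]$ and $[e_2,\infty)$. The set $\Sigma$ is $[0,e_0]\cup[e_1,\mu]$ if $s=1$, and $[0,e_0]\cup[\mu,e_2]$ if $s=-1$. The endpoints satisfy*
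$$\int_\Sigma\frac{\sigma}{R}\,dE=0,\qquad\int_\Sigma\frac{E\sigma}{R}\,dE=-L,\qquad\frac1\pi\int_0^\mu\operatorname{Im}G(E+i0)\,dE=\kappa.\tag{5}$$
*Wherever the convex function $\psi_L$ is differentiable, $\psi_L'(\kappa)=-\frac12\int_{e_1}^{e_2}\operatorname{Re}G(E+i0)\,dE$.*

For $U=x^2$, the first two equations in (5) are solved by $\{e_0,e_1,e_2\}=\{a^2,b^2,a^2b^2/L^2\}$ with $a^2+b^2=L^2+2$. This is the relation between the edges of the three-cut density in [1].

***From fermions to charges.*** We now prove Theorem 1, leaving two analytic lemmas to the Supplemental Material.

By parity, $N_L$ is the sum of two independent counts. Each is the number $Y$ of particles in $[0,L]$ among $M=N/2+O(1)$ fermions on the half-line, with a Neumann or Dirichlet condition at $0$. From now on $H$ is either half-line operator, and $P$ projects onto its lowest $M$ states.

The count $Y$ is a sum of independent Bernoulli variables [16]. Their parameters $\lambda_1\ge\dots\ge\lambda_M$ are the eigenvalues of $P\mathbf 1_{[0,L]}P$ on $\operatorname{Ran}P$, and lie in $(0,1)$. Therefore
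$$\Pi^+_M(k)\,\Pi^-_M(k)\le\mathbb P(Y=k)\le2^M\,\Pi^+_M(k)\,\Pi^-_M(k),$$
where $\Pi^+_M(k)=\prod_{j\le k}\lambda_j$ and $\Pi^-_M(k)=\prod_{j>k}(1-\lambda_j)$. We shall show that, whenever $2k/N\to\kappa$,
$$N^{-2}\ln\Pi^+_M(k)\to-\psi_L(\max(\kappa,\kappa^\star)),\qquad N^{-2}\ln\Pi^-_M(k)\to-\psi_L(\min(\kappa,\kappa^\star)).\tag{6}$$
Each parity sector then has rate $\psi_L$. By convexity the best way to share $k_N$ between the sectors is equally, and (1) follows.

Cauchy interlacing gives
$$\Pi^+_{M+1}(k+1)\le\Pi^+_M(k)\le\Pi^+_{M+1}(k),\qquad \Pi^-_{M+1}(k)\le\Pi^-_M(k)\le\Pi^-_{M+1}(k+1).$$
In proving (6) we may thus replace $M$ by $M+1$.

Let $H_0$ be $H$ with an extra Dirichlet condition at $L$. Its levels $a_1\le a_2\le\cdots$ are *inner* or *outer*, according to the side on which the normalized eigenfunction $\chi_j$ lives. Inner levels decrease strictly with $L$ and outer levels increase. We may therefore assume that all levels are distinct, after moving $L$ by an $N$-dependent amount too small to affect (6).

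If $g$ is the Green function of $H+1$, then
$$(H+1)^{-1}=(H_0+1)^{-1}+|w\rangle\langle w|,\qquad w=g(\cdot,L)/\sqrt{g(L,L)}.$$
In particular $\|w\|\le1$. Write $t_j=t(a_j)$ and $w_j=\langle\chi_j,w\rangle$. Integration by parts gives
$$|w_j|=N^{-2}\sqrt{g(L,L)}\;t_j\,|\chi_j'(L)|\neq0.\tag{7}$$
The eigenvalues $\tau_n$ of $(H+1)^{-1}$ consequently interlace strictly: $\tau_1>t_1>\tau_2>t_2>\cdots$.

**Lemma 1.** *The following hold uniformly for levels in a bounded energy range, and locally uniformly in $L$.*

*(a) The number of inner levels below $E$ is $\frac N2\int_0^E\sigma_{\rm in}+O(\sqrt N)$, and likewise for outer levels.*

*(b) Two levels of one type, whose ranks within that type differ by $r$, are at least $c(r/N)^6$ apart.*

*(c) $\ln|w_j|=-NA(a_j)+o(N)$.*

*(d) After replacing $M$ by $M+1$ if necessary, $t_M-t_{M+1}\ge cN^{-6}$ and $t_M-\tau_{M+1}\ge \mathrm e^{-o(N)}$.*

The secular function of the rank-one perturbation factorizes as
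$$F(t)=1-\sum_j\frac{w_j^2}{t-t_j}=\prod_{n\ge1}\frac{t-\tau_n}{t-t_n}=F_1(t)F_2(t),$$
where $F_1$ contains the factors with $n\le M$. The eigenvector for $\tau_n$ has coordinates $w_j/(\tau_n-t_j)$. So $f\in\operatorname{Ran}P$ exactly when
$$f_j=w_j\,r(t_j),\qquad r(t)=\frac{q(t)}{\prod_{n\le M}(t-\tau_n)},\qquad\deg q<M.$$
Expand $rF_1$ in partial fractions, using $\operatorname{res}_{t_i}F_1=-w_i^2/F_2(t_i)$. This shows that $\operatorname{Ran}P$ is the graph of a Cauchy matrix:
$$f_j=\sum_{i\le M}B_{ji}f_i\quad(j>M),\qquad B_{ji}=\frac{w_j}{F_1(t_j)}\,\frac{1}{t_i-t_j}\,\frac{w_i}{F_2(t_i)}.\tag{8}$$
By interlacing the products telescope, and for $i\le M<j$,
$$1\le F_1(t_j)\le\frac1{t_M-t_{M+1}},\qquad t_M-\tau_{M+1}\le F_2(t_i)\le1 .$$
By Lemma 1(d) both factors are $\mathrm e^{o(N)}$, uniformly in $i$ and $j$. Since $\|w\|\le1$, also $\|B\|\le \mathrm e^{o(N)}$.

Let $m$ be the number of inner levels among the first $M$, so that $2m/N\to\kappa^\star$. Split $v=(f_i)_{i\le M}$ into its inner and outer parts. Then
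$$\|\mathbf 1_{[0,L]}f\|^2=|v_{\rm in}|^2+|B_{\rm in,in}v_{\rm in}+B_{\rm in,out}v_{\rm out}|^2 .$$
Up to factors $\mathrm e^{o(N)}$, this form equals $(1+\|B\|^2)|v_{\rm in}|^2+|B_{\rm in,out}v_{\rm out}|^2$, and $\|f\|^2$ equals $|v|^2$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $B_{\rm in,out}$. The min–max principle gives, uniformly,
$$\lambda_j=\mathrm e^{o(N)}\quad(j\le m),\qquad\lambda_{m+l}=\mathrm e^{o(N)}s_l^2 .$$

Hence $\Pi_M^+(k)=\mathrm e^{o(N^2)}$ for $k\le m$. For $k=m+n$, the product $(s_1\cdots s_n)^2$ is within a factor $2^M$ of the $n$th elementary symmetric function of the $s_l^2$. That function is the sum of the squared $n\times n$ minors of $B_{\rm in,out}$. Cauchy's determinant formula now gives $\Pi_M^+(m+n)=\mathrm e^{o(N^2)}Z_n$, with
$$Z_n=\sum_{|I|=|J|=n}\ \prod_{i\in I\cup J}w_i^2\ \frac{\Delta(t_I)^2\,\Delta(t_J)^2}{\prod_{i\in I,\,j\in J}(t_i-t_j)^2}.\tag{9}$$
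Here $\Delta$ is the Vandermonde determinant, $I$ consists of outer indices $\le M$, and $J$ of inner indices $>M$. Exchanging inner and outer gives the same statements for $\Pi_M^-$, with $k=m-n$.

Equation (9) is the partition function of a neutral Coulomb gas with at most one charge per level. The next lemma proves (6), and with it Theorem 1.

**Lemma 2.** *In either case, if $2n/N\to\delta$, then $-N^{-2}\ln Z_n$ tends to the corresponding minimum in (1). This minimum has the properties stated in Theorem 1.*

***The full and the empty box.*** The Abel transform $\mathsf T\nu(E)=\int_0^E\nu(E')(E-E')^{-1/2}dE'$ is injective, and $\mathsf T\omega_a=\mathbf 1_{E>a}$. Consequently
$$\mathsf T\sigma_{\rm in}=\min(X,L),\qquad \mathsf T\sigma_{\rm out}=(X-L)_+,\qquad \mathsf T(\sigma\mathbf 1_{E<\mu})=\ell.$$
If $W$ is continuous and locally of bounded variation, with $W(0)=0$, its inverse transform is $\nu_W=\int\omega_a\,dW(a)$.

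When $W$ also has compact support, $\nu_W$ is neutral, and beyond that support it equals $-\frac1{2\pi}\int W(a)(E-a)^{-3/2}da$. Since $\int\omega_a(E)(E-z)^{-1}dE=(a-z)^{-1/2}$, its potential and energy are
$$-\int\ln|E-E'|\,\nu_W(E')\,dE'=\int_E^\infty\frac{W(a)\,da}{\sqrt{a-E}},\qquad\mathcal E(\nu_W)=\int W^2.\tag{10}$$

For $\kappa=1$ and $L\ge x_F$, both sides of the first formula in (3) vanish. In the other cases with $\kappa\in\{0,1\}$, admissibility forces $\nu_-=\sigma_-$. Put
$$D=\mathsf T(\sigma_--\sigma_+)=\begin{cases}\ell-\min(X,L),&\kappa=1,\\ \ell-(X-L)_+,&\kappa=0.\end{cases}$$
This function is nonnegative on $[0,\mu]$ and strictly decreasing afterwards, with a zero $E_*>\mu$.

We claim that the minimizer is $\nu=-\nu_W$, where $W=\max(D,0)$. The function $W-D$ is nondecreasing and vanishes on $[0,E_*]$. Hence $\sigma_+-\sigma_--\nu=\nu_{W-D}$ is nonnegative and vanishes on $[0,E_*]$. Also $\nu\ge0$ beyond $E_*$. So $\nu$ is admissible, with $\nu_+=\sigma_+$ on $(\mu,E_*)$.

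By (10), its potential $\Phi$ is nonpositive and vanishes beyond $E_*$. For any admissible competitor $\tilde\nu$, convexity gives
$$\mathcal E(\tilde\nu)-\mathcal E(\nu)\ge2\int_\mu^{E_*}\Phi\,(\tilde\nu_+-\sigma_+)\ge0.$$
This proves the claim, and $\mathcal E(\nu)=\int W^2$.

For $\kappa=1$ the term $\int A\sigma_-$ is zero. For $\kappa=0$, the identity $A(E)=\frac12\int_E^\infty(L-X(a))_+(a-E)^{-1/2}da$ turns it into $\frac12\int(L-X)_+\,\ell$. Adding the two contributions proves Theorem 2.

***The bulk, $L<x_F$.*** Under the hypothesis of Theorem 3(i), there is $r>0$ such that on $|E-\mu|<r$ we have $A=0$, and $\sigma_{\rm in},\sigma_{\rm out}$ lie between two positive constants. Set $\epsilon=C_0\delta/\ln(1/\delta)$, with $C_0$ large.

The densities $\nu_\pm=\delta/(|E-\mu|\ln(r/\epsilon))$ on $\epsilon<\pm(E-\mu)<r$ are admissible. In the variable $\ln|E-\mu|$ their energy is at most
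$$\frac{2\delta^2}{\ln(r/\epsilon)}\int_{\mathbb R}\ln\coth\frac{|u|}2\,du=\frac{\pi^2\delta^2}{\ln(r/\epsilon)}.$$

For a lower bound, regard an admissible $\nu$ as a measure in $t$, so that $\mathcal E(\nu)=\int_0^\infty|\hat\nu(\xi)|^2d\xi/\xi$. Let $f$ equal $1$ on $[t(\mu)+\epsilon,1]$, vanish outside $(t(\mu),2)$, and be linear in between. Then $|\int f\,d\nu|\ge\delta-C\epsilon$. By Plancherel and Cauchy–Schwarz,
$$(\delta-C\epsilon)^2\le\frac{\mathcal E(\nu)}{\pi^2}\int_0^\infty\xi|\hat f(\xi)|^2d\xi\le\frac{\mathcal E(\nu)}{\pi^2}\Big(\ln\frac1\epsilon+C\Big).$$
Both bounds have the form $\pi^2\delta^2/(\ln(1/\epsilon)+O(1))$, which proves (i).

***The tail, $L>x_F$.*** Here $\kappa^\star=1$. Since $A$ is nonincreasing and $\mathcal E\ge0$, we have $\psi_L(1-\delta)\ge A(\mu)\delta$.

Conversely, take $\nu_\pm=\delta\zeta_\pm$, where $\zeta_\pm$ are fixed normalized restrictions of $\sigma_\pm$ to bounded intervals and $\zeta_-$ lives on $(\mu-\epsilon,\mu)$. This gives $\psi_L(1-\delta)\le A(\mu-\epsilon)\delta+O_\epsilon(\delta^2)$, and (ii) follows.

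***The edge, $L\uparrow x_F$.*** By (3), $\psi_L(1)$ and its first derivative in $L$ vanish at $x_F$. Moreover
$$\partial_L^2\psi_L(1)=\tfrac12\big(\mu-U(L)+\eta\big),\qquad\text{where }\ell(\mu+\eta)=L,\ \eta>0.$$
By (2), the equation for $\eta$ is
$$x_F-L=\frac2\pi\int_0^{x_F}\arctan\sqrt{\frac{\eta}{\mu-U(x)}}\,dx .$$
Substitute $x_F-x=(\eta/\alpha)^{1/p}y$. For $p>2$, dominated convergence and $\frac2\pi\int_0^\infty\arctan(y^{-p/2})\,dy=1/\cos(\pi/p)$ give $\eta\sim\alpha\cos^p(\pi/p)(x_F-L)^p$. For $p\le2$ the limiting integral diverges, so $\eta=o((x_F-L)^p)$. Two integrations prove (iii).

In summary, the large deviations of $N_L$ in any symmetric single well are governed by a Coulomb gas. The trap enters only through two classical densities of states and one tunnelling action. Symmetry reduces the two walls of the box to one, so off-centre boxes need a further argument, as do several wells. We have not shown that (5) has only one solution. We also leave open whether nonconvex traps produce extra bands, and with them further phase transitions.

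## Supplemental Material

### I. Proof of Lemma 1

**(a)** Apply Dirichlet–Neumann bracketing on intervals of length about $N^{-1/2}$. The boundary conditions cost $O(\sqrt N)$. Since $\sqrt{(E-U)_+}$ is monotone in $x$, its upper and lower Riemann sums differ by $O(N^{-1/2})$, which also costs $O(\sqrt N)$.

**(b)** Work on $(0,L)$ or $(L,\infty)$, and call the left endpoint $l$. Let $y$ be a real solution at energy $E$ that vanishes, or decays, at the right endpoint. Put
$$Q=y^2+N^{-2}y'^2,\qquad K=(E-U)y^2+N^{-2}y'^2 .$$
Then $dK=-y^2dU\le0$. In the allowed region this gives $|y'|\le CN\sqrt{Q(l)}$, hence $|y|\le CN\sqrt{Q(l)}$. Past the turning point $|y|$ decreases, and it does so exponentially once $U\ge E+1$. Thus
$$\int y^2\le CN^2Q(l).\tag{S1}$$

The angle $\theta=\arg(y'(l)/N+iy(l))$ is monotone in $E$, and the Wronskian identity gives $|\partial_E\theta|=N\int y^2/Q(l)$. It changes by $\pi$ between consecutive levels, which are therefore at least $cN^{-3}$ apart. This proves (b) for $r=O(\sqrt N)$.

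By (a), an interval of length $\eta$ contains at most $CN\sqrt\eta+C\sqrt N$ levels. This proves (b) for larger $r$.

**(c)** We have $g(L,L)=\sup_f|f(L)|^2/\langle f,(H+1)f\rangle\asymp N$. By (7) it suffices to estimate $Q(L)$ for $y=\chi_j$ and $E=a_j$. For outer levels $A(a_j)=0$, and the claim follows from (S1) and $|w_j|\le1$.

For inner levels, fix $\epsilon>0$ and split $[0,L]$ into three parts.

- Where $E-U\ge\epsilon$, we have $K\asymp_\epsilon Q$ and $|dK|\le K\,dU/\epsilon$. So $\ln Q$ changes by $O_\epsilon(1)$.
- Where $|E-U|\le\epsilon$, use $|Q'|\le CNQ$. The length of this set tends to $0$ with $\epsilon$, uniformly in $E$.
- Where $U-E\ge\epsilon$, choose the sign so that $y\ge0\ge y'$. Put $h=\sqrt{U-E}$ and $S=hy-y'/N$. Then $S^2\asymp_\epsilon Q$ and $dS=-NhS\,dx+y\,dh$, with $0\le y\le S/h$. Hence $\ln S(x)-\ln S(L)=N\int_x^Lh+O_\epsilon(1)$.

Together these give, uniformly in $x$,
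$$\ln Q(x)-\ln Q(L)=2N\int_x^L\sqrt{(U-E)_+}+o(N).$$
Since $1\le\int Q\le1+E$, we get $\ln Q(L)=-2NA(E)+o(N)$.

**(d)** Two of $a_M,a_{M+1},a_{M+2}$ have the same type. By (b), either $M$ or $M+1$ satisfies $d:=t_M-t_{M+1}\ge cN^{-6}$. Note that $a_M\to\mu$ by (a).

Suppose $L\le x_F$. Then $w_M^2=\mathrm e^{o(N)}$ by (c). The equation $F(\tau_{M+1})=0$ and $\|w\|\le1$ imply
$$\frac{w_M^2}{t_M-\tau_{M+1}}\le\frac1{\tau_{M+1}-t_{M+1}}.$$
Hence $t_M-\tau_{M+1}\ge w_M^2d/2$.

Suppose $L>x_F$. The first $M+1$ eigenfunctions of $H$, with their derivatives, are exponentially small beyond $(x_F+L)/2$. Cutting them off before $L$ and using min–max gives $\tau_{M+1}-t_{M+1}=O(\mathrm e^{-cN})$. Hence $t_M-\tau_{M+1}\ge d/2$. ∎

### II. Proof of Lemma 2

Regard all measures as living on $t\in[0,1]$. On compactly supported neutral measures of finite energy, $\mathcal E$ is strictly positive definite [17, Lemma I.1.8].

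*The variational problem.* The two self-energies are weakly lower semicontinuous. The mutual energy is continuous, because the potentials of measures $\nu_-\le\sigma_-$ are equicontinuous. The constraints pass to weak limits, except that $\nu_+$ may acquire an atom at $t=0$, which has infinite energy. Admissible pairs of bounded support in $E$ have finite energy.

The minimum is therefore finite, uniquely attained, and lower semicontinuous in $\kappa$. It is convex on each side of $\kappa^\star$, nonnegative, and zero only there. So it is convex and continuous on $[0,1]$.

*Close pairs.* Consider pairs of distinct levels of $I\cup J$ in a bounded energy range, at distance less than $\epsilon$. By Lemma 1(b,d), their total logarithmic interaction is at most
$$CN\sum_{1\le r\le CN\epsilon^{1/6}}\ln\frac{CN}{r}\le C'N^2\epsilon^{1/6}\ln\frac1\epsilon.\tag{S2}$$
For a pair $i\le M<j$ we have used that at least half of the levels $a_i,\dots,a_j$ share a type.

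*Upper bound.* There are at most $2^M$ sets $I$, and $\sum_J\prod_{j\in J}w_j^2\le1$. By Lemma 1(c),
$$Z_n\le \mathrm e^{o(N^2)}\sup_{I,J}\ \mathrm e^{-2N\sum_{I}A(a_i)}\,\frac{\Delta(t_I)^2\Delta(t_J)^2}{\prod(t_i-t_j)^2}.$$
Take near-maximizers. Along a subsequence, $\frac2N\sum_I\delta_{t_i}$ and $\frac2N\sum_J\delta_{t_j}$ converge to measures $\nu_-$ and $\nu_+$. By Lemma 1(a) these are admissible, apart from a possible atom at $0$.

The denominator converges on the scale $N^2$ by (S2). In the two Vandermonde factors, replace $\ln|t-t'|$ by $\ln\max(|t-t'|,\epsilon)$, let $N\to\infty$, and then let $\epsilon\to0$. An atom gives the limit $-\infty$. Otherwise
$$\limsup N^{-2}\ln Z_n\le-\tfrac14\mathcal E(\nu_+-\nu_-)-\int A\nu_- ,$$
which is at most minus the minimum in (1).

*Lower bound.* First take an admissible pair of bounded support in $E$. Select levels in small energy intervals using Lemma 1(a), and correct the totals by $o(N)$ levels. This produces sets $I,J$ of size $n$, in a bounded energy range, whose empirical measures converge to $\nu_-,\nu_+$.

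Every level in $J$ is outer or lies above an outer level, so $A$ vanishes on it. By Lemma 1(c) and (S2), this single term of (9) equals
$$\exp\Big[-N^2\Big(\tfrac14\mathcal E(\nu_+-\nu_-)+\int A\nu_-\Big)+o(N^2)\Big].$$

For a general pair of finite energy, remove the part of $\nu_+$ above a large cutoff. Restore the lost mass as a small multiple of a fixed nonzero restriction of $\sigma_+-\nu_+$ to a bounded interval. The new pair is admissible, and its energy converges to the original one as the cutoff grows. ∎

### III. Proof of Theorem 4

*Equilibrium conditions.* Let $\Phi$ be the potential of the minimizer, taken with the kernel of $\mathcal E$. It is continuous on $[0,\infty)$. Moving small amounts of mass gives constants $\gamma_\pm$ with
$$\begin{aligned}\Phi&\le\gamma_+\ \text{ on }\operatorname{supp}\nu_+,&\Phi&\ge\gamma_+\ \text{ on }\operatorname{supp}(\sigma_+-\nu_+),\\ \Phi-2A&\ge\gamma_-\ \text{ on }\operatorname{supp}\nu_-,\qquad&\Phi-2A&\le\gamma_-\ \text{ on }\operatorname{supp}(\sigma_--\nu_-).\end{aligned}\tag{S3}$$

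We use the domination principle [17, Theorem II.3.2]. Take two compactly supported positive measures of equal mass, the first of finite energy. If the potential of the first is at most that of the second plus a constant, almost everywhere for the first measure, then this holds everywhere. Applied twice in the variable $t$, it gives $\gamma_-\le\Phi\le\gamma_+$. Since $\nu\ne0$, we have $\gamma_-<\gamma_+$.

Put $\Theta=-s\Phi-2A$ and $c_\pm=-s\gamma_\pm$. Then $\Theta'=\operatorname{Re}G(\cdot+i0)$, $0\le\rho\le\sigma$, and $\int_0^\mu\rho=\kappa$. Since $A=0$ on $\operatorname{supp}\sigma_{\rm out}$, the preceding inequalities give
$$\Theta\le c_\pm\ \text{ on }\operatorname{supp}\rho,\qquad\Theta\ge c_\pm\ \text{ on }\operatorname{supp}(\sigma-\rho).\tag{S4}$$
Here and below, supports are taken separately on the two sides $\pm(E-\mu)>0$.

*Each support is an interval.* On an interval where $\rho=0$, the function $\Theta$ is strictly convex, because $G'>0$.

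On an interval where $\rho=\sigma$, it is strictly concave. To see this, write
$$G(z)-G(-1)=\int_0^\infty\Big[\frac1{\sqrt{U-z}}-\frac1{\sqrt{U+1}}\Big]dx-\int(\sigma-\rho)\Big[\frac1{E-z}-\frac1{E+1}\Big]dE.$$
Both integrals converge, since $U$ grows at least linearly. Between $z=E_1$ and $z=E_2>E_1$, the real part of the first changes by
$$\int_0^\infty\frac{X'(E_2+u)-X'(E_1+u)}{\sqrt u}\,du\le0,$$
because $X$ is concave. The second integral is strictly increasing on the interval.

In a gap of $\operatorname{supp}\rho$, (S4) would make a strictly convex function at least $c_\pm$ inside and at most $c_\pm$ at both ends. This is impossible. Gaps in $\operatorname{supp}(\sigma-\rho)$ are excluded in the same way by concavity.

*Position of the intervals.* Above $\mu$, both supports are unbounded because $\nu_+$ has finite mass. Their intersection is a half-line $[e_2,\infty)$. Below $\mu$, both have positive length because $0<\kappa<1$.

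If $s=1$, then $\rho\ge\sigma_{\rm in}>0$ below $\mu$, and $\sigma-\rho\ge\sigma_{\rm out}>0$ above $\mu$. Let $[e_0,e_1]$ be the support of $\sigma-\rho$ below $\mu$. Then $\rho=\sigma$ on $\Sigma$ and $\rho=0$ on $(\mu,e_2)$.

If $s=-1$, then $\rho>0$ above $\mu$, so $\rho=\sigma$ on $(\mu,e_2)$. Below $\mu$ we argue in three steps.

1. To the left of $\operatorname{supp}\rho$ we have $\Theta'>0$. By (S4) this support starts at $0$. Call it $[0,e_1]$.
2. Write $\operatorname{supp}(\sigma-\rho)=[e_0,b]$. If $b<\mu$, then $\Theta$ is concave on $(b,e_2)$, with end values $c_-<c_+$. This contradicts $\Theta\le c_-$ on $(b,\mu)$. So $b=\mu$.
3. If $e_0=e_1$, then $\rho$ jumps from $\sigma$ to $0$ there, and $\Theta'(E)\to-\infty$ as $E\downarrow e_1$. This contradicts (S4), so $e_0<e_1$.

In both cases $\Theta=c_-$ on $[e_0,e_1]$ and $\Theta=c_+$ on $[e_2,\infty)$. In particular $e_1<e_2$. Off these two bands, $\rho=\sigma\mathbf 1_\Sigma$.

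*The resolvent.* On the bands, both $G$ and $R$ are purely imaginary. Hence
$$\frac{G(z)}{R(z)}-\int_\Sigma\frac{\sigma(E)\,dE}{R(E)(E-z)}$$
has no jump across the real axis. It has at most poles at the $e_i$, and at most polynomial growth. Since $\int_{|E-e_i|<y}\sigma=o(\sqrt y)$, we have $G(e_i+iy)=o(y^{-1/2})$, so there are no poles. The function tends to $0$ as $z\to-\infty$, and therefore vanishes. This is (4).

As $z\to-\infty$, the definition of $\rho$ gives $G(z)\sim L/\sqrt{-z}$. Expanding (4) yields the first two equations of (5), and the third is $\int_0^\mu\rho=\kappa$. Since $R$ has constant sign on each piece of $\Sigma$, the first two equations force $e_0>0$.

Finally, (S3) and the convexity of $\mathcal E$ show that $\frac12(\gamma_+-\gamma_-)$ is a subgradient of the minimum as a function of $\delta$. At a point of differentiability, therefore,
$$\psi_L'(\kappa)=\tfrac12(c_--c_+)=-\tfrac12\int_{e_1}^{e_2}\operatorname{Re}G(E+i0)\,dE.\qquad∎$$
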